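# Modular approximation of Lipschitz maps by ReLU networks – a chain rule that passes to the limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network approximations are often assembled from separately constructed building blocks. For Lipschitz blocks this can destroy the convergence of derivatives, since one block may map a set of positive measure into a nullset on which the next is badly approximated. We show that every Lipschitz map nevertheless has a sequence of ReLU networks, chosen once and for all, such that every finite composition of these sequences converges together with its derivative, almost everywhere and locally in $L^p$ for $p<\infty$. Any uniform approximation result can be upgraded in this way, at the price of an arbitrarily slowly growing factor in error and size and an additive logarithm in size. In contrast, mollification and nodal interpolation fail. For finite elements on uniform meshes we determine exactly how fine the mesh has to be.

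## I. Introduction

Many approximation results for deep networks are proved by approximating simple maps and composing the resulting networks [2], [3]. To carry derivatives through such arguments, Berner, Elbrächter, Grohs and Jentzen [1] introduced a network derivative $\mathcal D$ which is defined everywhere and obeys the chain rule. Their stability lemma [1, Lemma III.3] allows $W^{1,\infty}$ estimates for the blocks to be combined. Such estimates are available for smooth blocks [4]. They already fail for $x\mapsto\max\{0,1-|x|\}$ in the plane, whose gradient jumps along a curved set. A general Lipschitz block can only be approximated in $W^{1,p}$ with $p<\infty$, which gives no control of derivatives on the image of the preceding block.

This suggests the following question. *Can one assign to every Lipschitz map $u$ a sequence of ReLU networks $\Psi_n[u]$, without knowing where it will be used, such that*

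$$
\mathcal D\big(\Psi_n[u_k]\odot\dots\odot\Psi_n[u_1]\big)\longrightarrow D(u_k\circ\dots\circ u_1)\quad\text{a.e.}\tag{1}
$$

*for all Lipschitz maps $u_1,\dots,u_k$ of matching dimensions?*

There is reason to expect a negative answer. For Lipschitz $u$, the operator $v\mapsto u\circ v$ is continuous on $W^{1,p}$ when $v$ is scalar [5], but in general not when $v$ is vector-valued [6]. Thus even an exact outer block can be spoiled by an approximate inner one. One may try to smooth the outer block on a scale coarser than the inner error. In (1), however, the same network has to serve in both roles.

We answer the question affirmatively. The networks are obtained by post-processing arbitrary uniform approximations, on whose derivatives nothing is assumed. To our knowledge, neither (1) nor its special case of iterates of a single map has been established before.

The closest earlier results are chain rules for the exact maps. The rule of Ambrosio and Dal Maso [7] differentiates $u$ along subspaces that depend on the inner map. Maleva and Preiss [8] removed this dependence, and Kolář and Maleva [9] extended their theorem to pointwise Lipschitz maps. These results do not provide stability under perturbation of the maps. The conservative fields of Bolte and Pauwels [10] have closed graphs and are therefore stable under perturbation of the base point. They exist only for path differentiable functions, a proper subclass of the Lipschitz functions which includes the piecewise smooth ones [11].

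We use several known ideas. Lemma IV.1 is Riesz's rising sun argument [12], in a version modelled on the coverings of non-differentiability sets by Alberti, Csörnyei and Preiss [13]. Our networks compute a variant of the Moreau envelope [14], using sawtooth networks [2] and a splitting of a grid into residue classes as in [15].

In Section III we introduce a notion of approximation which is preserved under composition. Sections IV and V show that every Lipschitz map can be approximated in this sense. Section VI derives (1) and size bounds, and Section VII treats finite elements.

## II. Setting

We use the notation of [1]. A network $\Phi=((A_k,b_k))_{k=1}^L$ has the realization

$$
\mathcal R\Phi=W_L\circ\mathrm{ReLU}\circ\dots\circ\mathrm{ReLU}\circ W_1,\qquad W_k(x)=A_kx+b_k,
$$

and the composition $\odot$ of networks satisfies $\mathcal R(\Psi\odot\Phi)=\mathcal R\Psi\circ\mathcal R\Phi$. The derivative $\mathcal D\Phi$ is given by the formal chain rule with $\mathrm{ReLU}'(0)=0$. For every Lipschitz map $v$,

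$$
(\mathcal D\Phi)(v(x))\,Dv(x)=D(\mathcal R\Phi\circ v)(x)\quad\text{for a.e. }x.\tag{2}
$$

For $v=\mathrm{id}$ this is [1, Theorem III.1], whose induction step is proved there for arbitrary Lipschitz inner maps.

Let $\operatorname{size}\Phi$ be the depth plus the number of nonzero weights. The realizations are exactly the continuous piecewise linear (CPL) maps with finitely many pieces [16]. Compositions and parallelizations can be realized with size at most a constant times the sum of the sizes. The constant depends only on the number of networks and their input and output dimensions [3].

We write $|\cdot|$ for the Euclidean norm, $\lambda$ for Lebesgue measure on $\mathbb R$, and $I_B=[-B,B]^m$. A *curve* is a Lipschitz map $\gamma\colon\mathbb R\to\mathbb R^m$. If $g$ is CPL on every cube, then the one-sided derivative

$$
g'(y;e)=\lim_{t\downarrow0}\frac{g(y+te)-g(y)}t
$$

exists everywhere and satisfies $(f\circ g)'(y;e)=f'(g(y);g'(y;e))$. Its Lipschitz constant in $e$ is at most that of $g$ near $y$.

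The following example shows why mollification is unsuitable, whatever the kernels are.

**Proposition II.1.** *Let $\mu_n$ be probability measures on $\mathbb R^2$ with $0<\delta_n:=\int|z|\,d\mu_n\to0$. There are Lipschitz maps $u_1,u_2$ and a line $\gamma$ with $u_2\circ u_1\circ\gamma=0$, such that the derivative of $(u_2*\mu_n)\circ(u_1*\mu_n)\circ\gamma$ does not tend to zero in $L^1(0,1)$.*

*Proof.* After exchanging coordinates if necessary and passing to a subsequence, $y_n:=12\int|z_2|\,d\mu_n$ satisfies $y_n\ge6\delta_n$ and $y_{n+1}\le y_n/2$. Put $\gamma(t)=(t,0)$ and $u_1(x)=(x_1,12|x_2|)$. Then $(u_1*\mu_n)(\gamma(t))=(t-c_n,y_n)$ for some constant $c_n$.

Set $u_2(t,0)=0$ and $u_2(t,y_n)=y_n\sin(t/y_n)$. This function is $3$-Lipschitz, and we extend it to $\mathbb R^2$ with the same constant. Since $|u_2*\mu_n-u_2|\le3\delta_n\le y_n/2$, the mollified composition changes by at least $y_n$ between consecutive extrema of the sine. Its variation on $[0,1]$ is therefore at least $1/\pi-o(1)$. ∎

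## III. Stable Approximations

Fix, for the rest of the paper, a sequence $\varepsilon_n\in(0,\tfrac12]$ tending to zero. We require each block to make errors $o(\varepsilon_n)$ and to tolerate all errors $o(\varepsilon_n)$. It is essential that both requirements are only pointwise.

**Definition III.1.** Let $u\colon\mathbb R^m\to\mathbb R^{m'}$ be Lipschitz. A sequence of maps $g_n$, CPL on every cube, is a *stable approximation* of $u$ if the following hold.

- **(S1)** On every cube, the Lipschitz constants of the $g_n$ are bounded.
- **(S2)** For every $x$, we have $g_n(x)=u(x)+o(\varepsilon_n)$.
- **(S3)** For every curve $\gamma$ and almost every $t$, all sequences $y_n=\gamma(t)+o(\varepsilon_n)$ satisfy $g_n'(y_n;\gamma'(t))\to(u\circ\gamma)'(t)$.

Condition (S3) is an analogue of [1, Lemma III.3] for sequences.

**Lemma III.2.** *Stable approximations are preserved under composition and parallelization. Every CPL map, regarded as a constant sequence, is a stable approximation of itself.*

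*Proof.* Parallelization is immediate. Let $g_n$ and $f_n$ be stable approximations of $u$ and $w$. By (S1) and (S2), the $g_n$ are uniformly bounded on cubes, and

$$
y_n=x+o(\varepsilon_n)\quad\Longrightarrow\quad g_n(y_n)=u(x)+o(\varepsilon_n).\tag{3}
$$

The same holds for $f_n$, which gives (S1) and (S2) for $f_n\circ g_n$.

Let $t$ be such that (S3) holds for $g_n$ along $\gamma$ and for $f_n$ along $u\circ\gamma$. If $y_n=\gamma(t)+o(\varepsilon_n)$, then (S1) and (3) yield

$$
(f_n\circ g_n)'(y_n;\gamma'(t))=f_n'\big(g_n(y_n);(u\circ\gamma)'(t)\big)+o(1)\to(w\circ u\circ\gamma)'(t).
$$

For the last claim it now suffices to consider affine maps, for which it is clear, and the scalar ReLU. There it follows because a scalar curve satisfies $\gamma(t)\ne0$ or $\gamma'(t)=0$ for almost every $t$. ∎

**Theorem III.3.** *For $i=1,\dots,k$, let $(\mathcal R\Psi_{i,n})_n$ be a stable approximation of $u_i$, and let $v$ be Lipschitz. If the dimensions match, then*

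$$
\mathcal D(\Psi_{k,n}\odot\dots\odot\Psi_{1,n})(v)\,Dv\longrightarrow D(u_k\circ\dots\circ u_1\circ v)
$$

*almost everywhere, and in $L^p$ on every cube for all $p<\infty$.*

*Proof.* By Lemma III.2 we may assume $k=1$. Write $g_n=\mathcal R\Psi_{1,n}$. By (2), the $j$-th column of the left-hand side equals $g_n'(v(x);\partial_jv(x))$ almost everywhere. Apply (S3) with $y_n=\gamma(t)$ to the restrictions of $v$ to lines in the $j$-th coordinate direction. Fubini's theorem gives convergence almost everywhere, and (S1) permits dominated convergence. ∎

## IV. Nested Gradient Sets

We now attach to each point a decreasing sequence of polytopes which, in the limit, determines the derivative of a given Lipschitz function along every curve.

All polytopes below are convex, nonempty and contained in the closed unit ball. Put $h_K(z)=\max_{p\in K}p\cdot z$, and call $w\colon\mathbb R^m\to\mathbb R$ *$K$-Lipschitz* if

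$$
w(x)-w(y)\le h_K(x-y)\qquad\text{for all }x,y.
$$

Such a function is $1$-Lipschitz. For $0<\eta<|e|/2$, an *$(e,\eta)$-curve* is a curve for which $t\mapsto\gamma(t)-te$ is $\eta$-Lipschitz.

**Lemma IV.1.** *Let $w\colon\mathbb R^m\to\mathbb R$ be $1$-Lipschitz, $0<\eta<|e|/2$ and $\theta>0$. Put $q(x,t)=(w(x+te)-w(x))/t$ for $t\neq0$. There is an open set $O$ such that $\lambda(\gamma^{-1}(O))\le\theta$ for every $(e,\eta)$-curve $\gamma$, and*

$$
\limsup_{t\to0}q(x,t)-\liminf_{t\to0}q(x,t)\le2\eta\qquad\text{for }x\notin O.\tag{4}
$$

*Proof.* The points violating the inequality in (4) are covered by countably many sets $Z$, indexed by $R\in\mathbb N$, rationals $\alpha<\beta$, and signs $\sigma_0,\sigma_1$. Here $x\in Z$ means that $|x|<R$ and

- $q(x,t)<\alpha-\eta$ for arbitrarily small $t$ of sign $\sigma_0$,
- $q(x,t)>\beta+\eta$ for arbitrarily small $t$ of sign $\sigma_1$.

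It suffices to cover each nonempty $Z$ by an open set for which the measure bound is arbitrarily small. Put $L=2|e|$, and note that $\alpha>-L$.

Let $O_0=\{|x|<R\}$. For even $i$, let $O_{i+1}$ consist of those $x$ for which some $t$ of sign $\sigma_0$ satisfies

$$
\operatorname{dist}(x,\mathbb R^m\setminus O_i)>L|t|\quad\text{and}\quad q(x,t)<\alpha-\eta.
$$

For odd $i$, use $\sigma_1$ and $q(x,t)>\beta+\eta$ instead. By induction, each $O_i$ is open and contains $Z$.

Let $\gamma$ be an $(e,\eta)$-curve and $f=w\circ\gamma$. Both are $L$-Lipschitz. The open set $V_0=\gamma^{-1}(O_0)$ has diameter at most $4R/|e|$. For even $i$, let $V_{i+1}$ consist of those $s$ for which, for some $t$ of sign $\sigma_0$, the closed interval between $s$ and $s+t$ lies in $V_i$ and $(f(s+t)-f(s))/t<\alpha$. For odd $i$, use $\sigma_1$ and require the quotient to exceed $\beta$. This quotient differs from $q(\gamma(s),t)$ by at most $\eta$. Hence $\gamma^{-1}(O_i)\subset V_i$ by induction.

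The rising sun lemma [12] concerns a continuous function $G$ on a compact interval. It states that the interior points $s$ with $G(s')>G(s)$ for some $s'>s$ form an open set, whose components $(c,d)$ satisfy $G(c)\le G(d)$. Apply it, up to sign and reflection, to $f(s)-\alpha s$ or $f(s)-\beta s$ on each component of $V_i$. Summing over components gives

$$
\int_{V_{2i+1}}f'\le\alpha\lambda(V_{2i+1}),\qquad\int_{V_{2i+2}}f'\ge\beta\lambda(V_{2i+2}).
$$

Since the $V_i$ decrease and $f'+L\ge0$, we obtain

$$
(\beta+L)\lambda(V_{2i+2})\le\int_{V_{2i+1}}(f'+L)\le(\alpha+L)\lambda(V_{2i}).
$$

Thus $\lambda(\gamma^{-1}(O_{2i}))\to0$, uniformly in $\gamma$. ∎

Where the difference quotients are almost constant, the polytope can be cut down to a thin slab.

**Lemma IV.2.** *Let $w$ be $K$-Lipschitz, $e\in\mathbb R^m$, $a\in\mathbb R$, $\eta>0$ and $N\in\mathbb N$. Let $P\neq\emptyset$ have diameter at most $\eta/(4N)$, and suppose that every $x\in P$ satisfies*

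$$
|w(x+te)-w(x)-at|\le2\eta|t|\qquad\text{for }|t|\le1/N.\tag{5}
$$

*Then $K'=\{p\in K:|p\cdot e-a|\le3\eta\}$ is nonempty. Moreover, there is a $K'$-Lipschitz function $\tilde w$ with $\tilde w=w$ on $P$ and $\tilde w\le w$ on a neighbourhood of $P$.*

*Proof.* Every difference quotient of $w$ in direction $e$ lies in $\{p\cdot e:p\in K\}$. By (5), some $p_0\in K$ therefore satisfies $|p_0\cdot e-a|\le2\eta$. The minimax theorem gives

$$
\begin{aligned}
h_{K'}(z)&=\max_{p\in K}\inf_{t\in\mathbb R}\big[p\cdot(z-te)+at+3\eta|t|\big]\\
&=\inf_{t\in\mathbb R}\big[h_K(z-te)+at+3\eta|t|\big].
\end{aligned}
$$

Let $x\in P$ and $|z|\le\eta/(2N)$. We claim that the last bracket is always at least $w(x)-w(x-z)$. For $|t|\le1/N$, this follows by inserting $w(x-te)$ and using (5). For $|t|>1/N$, the bracket is at least $p_0\cdot z+\eta|t|\ge|z|$. Hence

$$
w(x)-w(x-z)\le h_{K'}(z).\tag{6}
$$

Now use McShane's extension formula $\tilde w(y)=\sup_{x\in P}\big(w(x)-h_{K'}(x-y)\big)$. This function is $K'$-Lipschitz, since $h_{K'}$ is subadditive, and $\tilde w\ge w$ on $P$. By (6), $\tilde w(y)\le w(y)$ whenever $\operatorname{dist}(y,P)<\eta/(4N)$. ∎

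**Proposition IV.3.** *Let $u$ be $Q$-Lipschitz for a polytope $Q$. There are countable partitions $\mathcal P_0=\{\mathbb R^m\},\mathcal P_1,\dots$ into nonempty $\sigma$-compact cells, each refining the previous one, and polytopes $Q=K_0(x)\supset K_1(x)\supset\cdots$, with $K_j$ constant on each cell of $\mathcal P_j$, such that:*

*(a) For every $x$ and $j$, all sufficiently small $z$ satisfy $u(x)-u(x-z)\le h_{K_j(x)}(z)$.*

*(b) For every curve $\gamma$ and almost every $t$, all $p\in\bigcap_jK_j(\gamma(t))$ satisfy $p\cdot\gamma'(t)=(u\circ\gamma)'(t)$.*

A chain rule such as (b) on its own follows from [8]. What we need in addition is (a), together with the nested $\sigma$-compact structure.

*Proof.* Let $(e_j,\eta_j)_{j\ge1}$ list infinitely often every pair in $\mathbb Q^m\times\mathbb Q$ with $0<\eta<|e|/2$. Along with each cell $P$ and its polytope $K$, we construct a $K$-Lipschitz function $w$ with $w=u$ on $P$ and $w\le u$ near $P$. This implies (a). For $j=0$ take $w=u$.

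Suppose that $\mathcal P_{j-1}$ has been constructed. For each of its cells $P$, apply Lemma IV.1 to the associated $w$ and to $(e_j,\eta_j)$, obtaining an open set $O_P$. Choose the numbers $\theta$ so that their sum over all cells is at most $2^{-j}$.

The set $P\cap O_P$ becomes a cell of $\mathcal P_j$, with $K$ and $w$ unchanged. By (4), every point outside $O_P$ satisfies (5) for some $a\in\mathbb Q$ and $N\in\mathbb N$. Hence $P\setminus O_P$ is covered by closed sets $F_1,F_2,\dots$, each satisfying the hypotheses of Lemma IV.2 for some $a,N$. The sets

$$
(P\setminus O_P)\cap\Big(F_i\setminus\bigcup_{l<i}F_l\Big)
$$

become cells too, with the polytopes and functions supplied by that lemma. Empty sets are discarded. Every new cell is an intersection of $P$ with an open and a closed set, so it is $\sigma$-compact.

Put $U_j=\bigcup_{P\in\mathcal P_{j-1}}O_P$. Every $(e_j,\eta_j)$-curve spends time at most $2^{-j}$ in $U_j$, and

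$$
|(p-\tilde p)\cdot e_j|\le6\eta_j\qquad\text{for }x\notin U_j\text{ and }p,\tilde p\in K_j(x).\tag{7}
$$

To prove (b), fix a curve $\gamma$ and a listed pair $(e,\eta)$. By the definition of the derivative, $T=\{t:|\gamma'(t)-e|<\eta\}$ is a countable union of sets on which $\gamma(t)-te$ is $\eta$-Lipschitz. On each of them $\gamma$ agrees with an $(e,\eta)$-curve, by Lipschitz extension. Since the pair is listed infinitely often, almost every $t\in T$ admits an index $j$ with $(e_j,\eta_j)=(e,\eta)$ and $\gamma(t)\notin U_j$. By (7), the interval

$$
J_j(t)=\{p\cdot\gamma'(t):p\in K_j(\gamma(t))\}
$$

then has length at most $8\eta$.

Varying $(e,\eta)$ shows that the decreasing intervals $J_j(t)$ shrink to a point for almost every $t$ with $\gamma'(t)\ne0$. If $\gamma'(t)=0$, this is trivial. Finally, wherever both derivatives exist, (a) gives

$$
\pm(u\circ\gamma)'(t)\le h_{K_j(\gamma(t))}(\pm\gamma'(t)).
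$$

Thus $(u\circ\gamma)'(t)\in J_j(t)$ for every $j$, which proves (b). ∎

## V. Construction of the Networks

The polytopes depend very irregularly on the point. They can nonetheless be encoded in a convex function which is a pointwise limit of CPL functions.

**Lemma V.1.** *Let $u$ be $Q$-Lipschitz. There are CPL functions $\Lambda_M\colon\mathbb R^m\times\mathbb R^m\to\mathbb R$, convex and $1$-Lipschitz in the second variable, with $-1\le\Lambda_M(\cdot,0)\le0$. For every $x$, the functions $\Lambda_M(x,\cdot)$ converge locally uniformly to a function $\Lambda(x,\cdot)$, and:*

*(a) For every $x$, we have $u(x)-u(x-\varepsilon\zeta)\le\varepsilon\Lambda(x,\zeta)+o(\varepsilon)$ as $\varepsilon\downarrow0$, uniformly for bounded $\zeta$.*

*(b) For every curve $\gamma$ and almost every $t$, each subgradient $p$ of $\Lambda(\gamma(t),\cdot)$ at $0$ satisfies $p\cdot\gamma'(t)=(u\circ\gamma)'(t)$.*

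*Proof.* With the polytopes of Proposition IV.3, define

$$
\Lambda(x,\zeta)=\sup_{j\ge0}\big(h_{K_j(x)}(\zeta)-2^{-j}\big).
$$

Since $h_{K_j(x)}\le\Lambda(x,\cdot)+2^{-j}$ for every $j$, Proposition IV.3(a) implies (a).

We have $\Lambda(x,0)=0$. Moreover, $\Lambda(x,\zeta)\le h_{K_J(x)}(\zeta)$ for $|\zeta|\le2^{-J-1}$. Indeed, the terms with $j<J$ are then at most $-|\zeta|$, and the other terms have $K_j(x)\subset K_J(x)$. Every subgradient at $0$ therefore lies in all $K_J(x)$, and (b) follows.

Enumerate the pairs $(j,P)$ with $P\in\mathcal P_j$ as $(j_k,P_k)_{k\ge0}$, starting with $(0,\mathbb R^m)$. Let $Q_k$ be the value of $K_{j_k}$ on $P_k$, and choose compact sets $C_{k,M}$ increasing to $P_k$ as $M\to\infty$.

Disjoint compact sets can be separated by CPL functions. For $k\le M$ we may thus choose a CPL function $\chi_{k,M}\colon\mathbb R^m\to[0,1]$ which vanishes on $C_{k,M}$ and equals $1$ on every $C_{l,M}$ with $l\le M$ and $P_l\cap P_k=\emptyset$. Take $\chi_{0,M}=0$, and set

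$$
\Lambda_M(y,\zeta)=\max_{0\le k\le M}\big(h_{Q_k}(\zeta)-2^{-j_k}-M\chi_{k,M}(y)\big).
$$

Only the convergence remains to be checked. Fix $x$, $J$ and $R$, and put $A(\zeta)=\max_{j\le J}(h_{K_j(x)}(\zeta)-2^{-j})$. For large $M$, the $J+1$ indices $k$ with $j_k\le J$ and $x\in P_k$ satisfy $k\le M$ and $x\in C_{k,M}$. Their terms in $\Lambda_M(x,\zeta)$ have maximum $A(\zeta)$.

Let $P$ be the cell of $\mathcal P_J$ containing $x$. Any other index $k\le M$ is of one of two kinds.

- If $P_k\cap P=\emptyset$, then $\chi_{k,M}(x)=1$. The term is at most $A(\zeta)$ for $|\zeta|\le R$ and $M\ge2R+1$.
- If $P_k\subset P$ and $j_k>J$, then $Q_k\subset K_J(x)$. The term is at most $A(\zeta)+2^{-J}$.

For large $M$ and $|\zeta|\le R$, both $\Lambda_M(x,\zeta)$ and $\Lambda(x,\zeta)$ thus lie in $[A(\zeta),A(\zeta)+2^{-J}]$. ∎

We come to the main result. The networks in its proof discretize the envelope

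$$
y\mapsto\min_\zeta\big(u(y-\varepsilon_n\zeta)+\varepsilon_n\Lambda_M(y,\zeta)+\varepsilon_n|\zeta|^2\big).
$$

The given network $\Phi_n$ affects the result only through its values on a grid, which is why its derivative plays no role.

**Theorem V.2.** *Let $u\colon\mathbb R^m\to\mathbb R^{m'}$ be Lipschitz and let $1\le\omega_n\to\infty$. Suppose that the networks $\Phi_n$ satisfy*

$$
\|\mathcal R\Phi_n-u\|_{L^\infty(I_B)}=o(\varepsilon_n)\qquad\text{for every }B.
$$

*Then there are networks $\Psi_n$ whose realizations form a stable approximation of $u$, such that $\|\mathcal R\Psi_n-u\|_{L^\infty(I_B)}=O(\varepsilon_n)$ for every $B$, and*

$$
\operatorname{size}\Psi_n\le\omega_n\big(\operatorname{size}\Phi_n+\log\varepsilon_n^{-1}\big).
$$

*Proof.* Components can be treated separately, and constant factors can be absorbed by replacing $\omega_n$ with $\sqrt{\omega_n}$. Finitely many indices may always be disregarded by setting $\Psi_n=\Phi_n$. After scaling, we may therefore assume that $u$ is scalar and $Q$-Lipschitz for $Q=[-m^{-1/2},m^{-1/2}]^m$. Take $\Lambda_M$ from Lemma V.1, and let $L_M$ be its Lipschitz constant in the first variable.

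*Step 1: Definition and size.* Let $\beta_M$ be the piecewise linear interpolant of $t^2$ at $M^{-1}\mathbb Z\cap[-8,8]$, continued affinely. It is even, convex and $16$-Lipschitz, and $t^2\le\beta_M(t)\le t^2+M^{-2}$ on $[-8,8]$. Put $b_M(\zeta)=\sum_i\beta_M(\zeta_i)$, and define

$$
\Delta(t)=\operatorname{dist}(t,16\mathbb Z),\qquad s(t)=\Delta(t+4)-4.
$$

Then $|s|\le\min\{\Delta,4\}$, and $s(t)=t-16k$ whenever $k\in\mathbb Z$ and $|t-16k|\le4$. We apply both functions componentwise.

Write $\varepsilon=\varepsilon_n$. For $c\in\{0,\frac1M,\dots,16-\frac1M\}^m$, put $\zeta_c(y)=s(y/\varepsilon-c)$ and $\delta_c(y)=\Delta(y/\varepsilon-c)$, and set

$$
T_c(y)=\mathcal R\Phi_n\big(y-\varepsilon\zeta_c(y)\big)+\varepsilon\Lambda_M\big(y,\zeta_c(y)\big)+\varepsilon b_M\big(\delta_c(y)\big),\qquad g_n=\min_cT_c.
$$

On $|t|\le16\cdot2^r$, the function $\Delta$ has a network of size $O(r+1)$. One applies $t\mapsto|t|$, then $t\mapsto|t-16\cdot2^i|$ for $i=r-1,\dots,0$, and finally $t\mapsto8-|t-8|$. Hence $g_n$ agrees on $I_{1/\varepsilon}$ with the realization of a network $\Psi_n$ of size at most

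$$
C(M)\big(\operatorname{size}\Phi_n+\log\varepsilon^{-1}\big),
$$

where $C(M)$ depends only on $M$ and $u$.

Choose $M=M_n\to\infty$ so slowly that $C(M_n)\le\omega_n$ for large $n$ and $\varepsilon_nL_{M_n}\to0$. The size bound follows. The cubes $I_{1/\varepsilon_n}$ exhaust $\mathbb R^m$, so it remains to prove the other assertions for $g_n$.

*Step 2: Uniform estimates.* The estimates in this step are uniform for $y$ in a fixed cube. Some $c$ satisfies $|\delta_c(y)|\le\sqrt m/M$, and $\Lambda_M(y,\zeta)\le|\zeta|$. Therefore

$$
g_n(y)\le u(y)+o(\varepsilon).\tag{8}
$$

On the other hand, $\Lambda_M(y,\zeta)\ge-1-|\zeta|$ and $|\zeta_c|\le|\delta_c|$ give, for every $c$,

$$
T_c(y)\ge u(y)+\varepsilon\big((|\delta_c(y)|-1)^2-2\big)-o(\varepsilon).
$$

This proves the error bound. It also shows that, for large $n$, every $c$ attaining the minimum at $y$ has $|\delta_c(y)|<3$. For such $c$, the map $y'\mapsto y'-\varepsilon\zeta_c(y')$ has a constant value $\nu$ near $y$. There,

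$$
T_c(y')=\mathcal R\Phi_n(\nu)+\varepsilon\,\ell_n\Big(y',\frac{y'-\nu}\varepsilon\Big),\qquad\ell_n(y',\zeta):=\Lambda_M(y',\zeta)+b_M(\zeta).
$$

Given $e$, we have $g_n'(y;e)=T_c'(y;e)$ for some minimizing $c$. The directional derivative of a finite convex function is attained by a subgradient. Hence

$$
|g_n'(y;e)-p\cdot e|\le\varepsilon L_M|e|\tag{9}
$$

for some subgradient $p$ of $\ell_n(y,\cdot)$ at $\zeta_c(y)$. Since $|p|\le1+16\sqrt m$, this proves (S1).

*Step 3: Pointwise estimates.* Fix $x$, $e$ and $y_n=x+o(\varepsilon_n)$. Choose $c_n$ and $p_n$ as in (9) at $y_n$, and put $\zeta_n=\zeta_{c_n}(y_n)$, so that $|\zeta_n|<3$. Since $L_{M_n}|y_n-x|\to0$,

$$
\ell_n(y_n,\zeta)\to\Lambda(x,\zeta)+|\zeta|^2\quad\text{uniformly for }|\zeta|\le4.\tag{10}
$$

Together with Lemma V.1(a), this gives

$$
\begin{aligned}
g_n(y_n)&=u(x-\varepsilon_n\zeta_n)+\varepsilon_n\Lambda(x,\zeta_n)+\varepsilon_n|\zeta_n|^2+o(\varepsilon_n)\\
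&\ge u(x)+\varepsilon_n|\zeta_n|^2-o(\varepsilon_n).
\end{aligned}
$$

Comparison with (8) yields $\zeta_n\to0$ and $g_n(y_n)=u(x)+o(\varepsilon_n)$. In particular, (S2) holds.

By (10) we can pass to the limit in the subgradient inequalities for $p_n$. Every cluster point of this bounded sequence is thus a subgradient of $\Lambda(x,\cdot)+|\cdot|^2$ at $0$, and hence of $\Lambda(x,\cdot)$ at $0$. Take $x=\gamma(t)$ and $e=\gamma'(t)$, with $t$ as in Lemma V.1(b). Then $p_n\cdot e\to(u\circ\gamma)'(t)$, and (9) gives (S3). ∎

## VI. Consequences for Approximation Theory

We can now answer the question from the introduction.

**Corollary VI.1.** *One can assign to every Lipschitz map $u$ between Euclidean spaces a sequence of ReLU networks $\Psi_n[u]$, with uniform error $O(\varepsilon_n)$ on every cube, such that (1) holds for every finite chain of Lipschitz maps. The compositions also converge in $W^{1,p}$ on every cube, for all $p<\infty$.*

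*Proof.* Choose CPL maps within $\varepsilon_n^2$ of $u$ on $I_n$, and apply Theorems V.2 and III.3. The compositions converge locally uniformly by Lemma III.2, (S1) and (S2). ∎

Repetitions in the chain are allowed. For $u\colon\mathbb R^m\to\mathbb R^m$, one sequence of networks with shared weights therefore approximates all iterates of $u$ together with their derivatives. By Lemma III.2, the blocks may also be placed in any finite acyclic computational graph and mixed with fixed ReLU networks.

Algebraic rates for uniform approximation keep their exponents. For example, Yarotsky [15, Theorem 2] proved that a Lipschitz function on an $m$-dimensional cube can be approximated with uniform error $\delta$ by networks of size $O(\delta^{-m/2})$. This exponent is optimal for architectures that do not depend on the function [15, Theorem 1].

**Corollary VI.2.** *Let $u\colon I_1\to\mathbb R^{m'}$ be Lipschitz, extended to $\mathbb R^m$ by composition with the nearest point projection onto $I_1$. For every sequence $1\le\omega_n\to\infty$, the networks in Corollary VI.1 can be chosen with*

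$$
\operatorname{size}\Psi_n[u]=O\big(\omega_n\varepsilon_n^{-m/2}\big).
$$

*Proof.* Compose Yarotsky's networks for $\delta=\varepsilon_n\omega_n^{-1/m}$ with the projection, which is CPL. Then apply Theorem V.2 with $\sqrt{\omega_n}$. ∎

These statements are asymptotic for fixed maps. They give no rate for the derivatives and no uniformity in the dimension, and the kernels $\Lambda_M$ are not obtained by an algorithm. The case $p=\infty$ is ruled out by the example in the introduction.

## VII. Relation to Finite Elements

Theorem V.2 turns accuracy $o(\varepsilon_n)$ into accuracy $O(\varepsilon_n)$. For finite elements on uniform meshes, a loss of exactly this kind is unavoidable.

Let $\tau_n\to0$ be positive. Let $\mathcal V_n$ be the space of continuous functions which are affine on each simplex of the standard triangulation with vertices $\tau_n\mathbb Z^m$. This triangulation is cut out by the hyperplanes $x_i\in\tau_n\mathbb Z$ and $x_i-x_j\in\tau_n\mathbb Z$.

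**Theorem VII.1.** *For $m\ge2$, the following are equivalent.*

*(i) Every Lipschitz function on $\mathbb R^m$ has a stable approximation $g_n\in\mathcal V_n$ with uniform error $O(\varepsilon_n)$ on every cube.*

*(ii) $\tau_n=o(\varepsilon_n)$.*

*Proof.* Assume (ii). Let $f_n$ be a stable approximation from Theorem V.2, and put $r_n=\sqrt{\tau_n\varepsilon_n}$. Mollify $f_n$ at radius $r_n$ to obtain $\tilde f_n$, and let $g_n$ be the nodal interpolant of $\tilde f_n$. On every cube, $D^2\tilde f_n=O(1/r_n)$, and consequently

$$
g_n-f_n=O(r_n),\qquad g_n'(y;e)=D\tilde f_n(y)e+O(\tau_n/r_n)|e|.
$$

Here $r_n=o(\varepsilon_n)$ and $\tau_n/r_n\to0$. Moreover, $D\tilde f_n(y)e$ is an average of $f_n'(\cdot\,;e)$ over the ball of radius $r_n$ around $y$. Thus (S1)–(S3) and the error bound pass to $g_n$.

Now suppose that (ii) fails. By restriction to a coordinate plane, we may assume $m=2$. We first construct a Lipschitz function $\phi\colon\mathbb R\to\mathbb R$ with

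$$
\phi(a+t)=\phi(a)+|t|+o(|t|)\qquad\text{for every }a\in\mathbb Q.\tag{11}
$$

Enumerate the rationals as $a_1,a_2,\dots$, and let $J_k$ be the open interval with centre $a_k$ and radius $2^{-k}\min\{1,\min_{l<k}|a_k-a_l|\}$. Almost every $x$ lies in only finitely many $J_k$. Define $\phi'(x)=\operatorname{sign}(x-a_k)$ for the last such $k$, and $\phi'(x)=0$ if there is none.

If $k>l$ and $J_k$ meets $(a_l-t,a_l+t)$, then $|a_k-a_l|<2t$, so $\lambda(J_k)\le2^{2-k}t$. The least such $k$ tends to infinity as $t\downarrow0$. These intervals therefore have total length $o(t)$, which proves (11).

The function $u(x)=\phi(x_1+x_2)$ is constant along each line $\gamma_\sigma(t)=(t,\sigma-t)$. Suppose that $g_n\in\mathcal V_n$ has error $O(\varepsilon_n)$ on $I_1$. Along a subsequence, to which we restrict ourselves, this error is at most $A\tau_n$ for some $A$. Fix an integer $M\ge\max\{2,8A\}$, and put

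$$
E_n(\sigma)=\int_0^1|(g_n\circ\gamma_\sigma)'(t)|\,dt.
$$

Being a total variation, $E_n$ is lower semicontinuous.

Fix a rational $a\in(0,1)$, write $\tau=\tau_n$, and let $s\in\tau\mathbb Z$ be nearest to $a$. For large $n$, (11) gives

$$
\phi(s+M\tau)-2\phi(s)+\phi(s-M\tau)\ge M\tau.
$$

For a vertex $z_0=(i\tau,s-i\tau)$ with $\frac14\le i\tau\le\frac34$, consider the staircase $z_{-M},\dots,z_M$ whose steps alternate between $(\tau,0)$ and $(0,\tau)$. Three consecutive vertices $z_{l-1},z_l,z_{l+1}$ span a mesh triangle $S_l$. The second difference of $g_n$ at these vertices is $\pm\tau d_l$, where $d_l$ is the value of $\partial_1g_n-\partial_2g_n$ on $S_l$. Hence

$$
\frac{M\tau}2\le g_n(z_M)-2g_n(z_0)+g_n(z_{-M})\le\tau\sum_{|l|<M}(M-|l|)\,|d_l|,
$$

and so $\sum_{|l|<M}|d_l|\ge\frac12$.

For large $n$ there are at least $1/(4\tau)$ choices of $z_0$, and we take one staircase for each. All their triangles are distinct, since their right-angle vertices are. They have area $\tau^2/2$ and lie in $\{0\le x_1\le1,\ |x_1+x_2-s|\le M\tau\}$. Therefore

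$$
\int_{s-M\tau}^{s+M\tau}E_n(\sigma)\,d\sigma\ge\frac\tau{16},
$$

and $E_n(\sigma)>1/(33M)$ for some $\sigma$ within $(M+1)\tau$ of $a$.

It follows that the open sets $\bigcup_{n\ge N}\{E_n>1/(33M)\}$ are dense in $(0,1)$. By Baire's theorem some $\sigma$ lies in all of them, so $E_n(\sigma)\not\to0$. But (S1) and (S3) would imply $E_n(\sigma)\to0$ by dominated convergence. Thus (i) fails. ∎

Nodal interpolation has error $O(\tau_n)$ and reproduces affine maps. The proof therefore shows that it violates (1) already for a ridge function composed with an affine map.
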